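\documentclass[a4paper,USenglish]{lipics-v2021}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\In}{In}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\N}{\mathcal{G}}

\title{Subspace Consensus at the Optimal Dimension Takes $\Theta(kn)$ Rounds per Bit in Dynamic Networks with $k\le n/2$ Roots}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Subspace Consensus at the Optimal Dimension}
\authorrunning{Claude}
\Copyright{Claude}
\nolinenumbers
\hideLIPIcs

\begin{document}

\maketitle

\begin{abstract}
Függer and Nowak showed that $n$ processes in a $k$-rooted dynamic network can converge onto a common affine subspace of dimension $s=k-1$, and in general no smaller. They asked how fast this can be done. We study the number of rounds that deterministic algorithms need until all outputs, which must lie in the convex hull of the inputs, are within $\varepsilon$ times the initial diameter of some $s$-dimensional affine subspace.

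For $s=k-1$, $k\le n/2$, and $\varepsilon$ below an inverse polynomial in $s+2$, this number is $\Theta(kn\log(1/\varepsilon))$ in every ambient dimension $d>s$. The lower bound allows unbounded memory and messages. One bit of precision can thus cost $\Theta(n^2)$ rounds, although information dissemination in the same networks takes $O(n)$ rounds.

Additional dimensions give a quadratic speed-up: under the same assumptions, for $k-1\le s\le\min\{2k,n-2\}$ the number of rounds is $\Theta\big(kn(s-k+2)^{-2}\log(1/\varepsilon)\big)$. If progress is measured by $(s+1)$-dimensional volume and $\varepsilon$ is exponentially small in $s+1$, we obtain the tight bound $\Theta\big((n-k)(s-k+2)^{-2}\log(1/\varepsilon)\big)$ for all $k-1\le s\le n-2$.
\end{abstract}

\section{Introduction}

Processes that agree on a continuous quantity, such as a clock value or a position, usually do so gradually. The basic cost of such a task is the number of communication rounds per bit of precision. This work studies that cost in networks whose links are chosen anew in each round by an oblivious message adversary~\cite{CS09}, and which may be disconnected in every round.

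For convergence to a single point, the cost is well understood. Charron-Bost, Függer, and Nowak~\cite{CFN15} proved that asymptotic consensus is solvable precisely if each communication graph has a root, that is, a process with a path to all others. They later achieved $O(n)$ rounds per bit for $n$ processes by relaying values between averaging steps~\cite{CFN16}. Függer, Nowak, and Schwarz~\cite{FNS21} showed that no algorithm is asymptotically faster. For inputs in $\IR^d$, Függer and Nowak~\cite{FN18} obtained contraction rates independent of~$d$, which were recently improved in static~\cite{Mel26} and in dynamic networks~\cite{AMS26}.

Függer and Nowak~\cite{FN26} asked what survives if the graphs are only \emph{$k$-rooted}, meaning that some $k$ processes jointly reach all others. They proved that the outputs can be made to converge onto an $s$-dimensional affine subspace if and only if $s\ge k-1$. Their time bound concerns the loss of a single dimension: for $k=d$, equal-weight averaging with relaying halves the volume of the convex hull every $O(n^{d+1})$ rounds. They left the speed for general $s$ open and conjectured that the dependence on $d$ can be avoided. (The name subspace consensus is also used for a different problem, agreement on the projections to a prescribed subspace~\cite{PCGS26}.)

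One might expect the answer to be $\Theta(n)$ rounds per bit again. El-Hayek, Henzinger, and Schmid~\cite{EHS23} showed that after $O(n)$ rounds, regardless of $k$, there are $k$ processes such that everybody has heard from one of them. For $k=1$, this dissemination time is the cost of a bit. Moreover, the lower bound of~\cite{FNS21}, applied after isolating $k-1$ processes, gives only $\Omega(n-k)$ rounds per bit. We know of no stronger earlier bound. Our main result is that for $k\le n/2$ the true cost is larger by a factor of order~$k$.

\paragraph*{Results and outline}

Let $1\le k\le s+1<n$ and $d>s$. We call
\[
r=s-k+2
\]
the \emph{slack}; it equals $1$ at the smallest attainable dimension. Consider deterministic algorithms whose outputs lie in the convex hull of the inputs. Let $T_{\mathrm{dist}}(\varepsilon)$ be the optimal number of rounds until all outputs are within $\varepsilon$ times the initial diameter of some $s$-dimensional affine subspace. If $n\ge2k$, $s\le 2k$, and $\varepsilon\le(s+2)^{-80}$, we prove
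\begin{equation}\label{eq:main}
T_{\mathrm{dist}}(\varepsilon)=\Theta\left(\frac{kn}{r^2}\log\frac1\varepsilon\right)
\end{equation}
with absolute constants (Corollary~\ref{cor:dist}). For example, with $n=4k$, reaching dimension $k-1$ costs $\Theta(n^2)$ rounds per bit, while reaching dimension $2k$ costs $\Theta(1)$. For the remaining values of $k$ and $s$, our bounds on the cost per bit differ by a factor of order $(s+1)/\min\{k,n-k\}$.

Progress can also be measured by volume, as in~\cite{FN26}. Let $T_{\mathrm{vol}}(\varepsilon)$ be the optimal number of rounds until every $(s+1)$-simplex spanned by outputs has normalized volume at most $\varepsilon$. For all $n$, $k$, $s$, and $d$ as above and $\varepsilon\le2^{-26(s+1)}$, we prove
\[
T_{\mathrm{vol}}(\varepsilon)=\Theta\left(\frac{n-k}{r^2}\log\frac1\varepsilon\right)
\]
(Corollary~\ref{cor:vol}). Both upper bounds are achieved by one averaging algorithm with relaying. It uses process identifiers and knows $n$, $k$, and $s$. Under these assumptions, it confirms that the dependence on $d$ can be removed.

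Sections~\ref{sec:model} and~\ref{sec:problem} define the model and the problem. Section~\ref{sec:lower} contains the lower bounds. From~\cite{FNS21} we take two tools: long paths that delay information, and the value that a process would output if it heard nothing further. The new difficulty is that an algorithm may try to spend all its progress on the direction in which the outputs are already thinnest. To prevent this, we construct many executions that the delaying path cannot tell apart. Only after $\Theta(kn)$ rounds do we select one of them, by a greedy rule that runs backward in time.

Section~\ref{sec:algo} presents the algorithm and Section~\ref{sec:analysis} analyzes it. Its update is the expectation of a random copying rule, and we show that collisions in such a rule force a determinant to contract. Section~\ref{sec:conclusion} lists the remaining questions.

\section{Computational Model}\label{sec:model}

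Logarithms are to base $2$, norms are Euclidean, and $[n]=\{1,\dots,n\}$. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite.

We use the model of~\cite{FN26}. The processes $1,\dots,n$ run in synchronous rounds. In round~$t$, each process sends a message determined by its state. Process $i$ receives the messages of its in-neighbors $\In_i(t)$ in a directed graph $G_t$ and deterministically computes its next state. All graphs contain all self-loops, and we omit these when we say whom a process hears. Processes know their identifiers and all parameters. States and messages may be arbitrarily large. A process is \emph{deaf} in a round if it hears no other process.

\paragraph*{Message adversaries}

A graph is \emph{$k$-rooted} if all its vertices are reachable from some set of at most $k$ vertices. Equivalently, it has at most $k$ \emph{source components}, i.e., strongly connected components without incoming edges. The adversary $\N_{n,k}$ picks an arbitrary $k$-rooted graph on $[n]$ in each round. It is the largest $k$-rooted oblivious message adversary.

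\paragraph*{Delay lines}

A \emph{line} of length $\ell$ is a sequence of $\ell$ processes, from its \emph{head} to its \emph{tail}, in which each process except the head hears exactly its predecessor. A \emph{block} is a period of $\ell$ rounds. Whatever the head hears during a block affects the state of the tail at the end of the block at the earliest. This gives the following property.
\begin{description}
\item[(Delay)] The messages sent by the tail during a block are determined by the states of the line at the start of the block.
\end{description}

\section{Approximate Subspace Consensus}\label{sec:problem}

Throughout, $1\le k\le s+1<n$ and $d>s$. We set
\[
m=s+2\qquad\text{and}\qquad r=m-k\enspace,
\]
so that $1\le r\le\min\{s+1,n-k\}$. For a non-empty compact set $X\subseteq\IR^d$, let
\[
\wid(X)=\min_E\max_{x\in X}\dist(x,E)\enspace,
\]
where $E$ ranges over the $s$-dimensional affine subspaces. Let $V(X)$ be $(s+1)!$ times the largest $(s+1)$-dimensional volume of a simplex with vertices in $X$.

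Process $i$ starts with an input $x_i(0)\in\IR^d$ and outputs $x_i(T)\in\IR^d$ in round $T$. Write $X(t)=\{x_i(t)\mid i\in[n]\}$, and let $D$ be the diameter of $X(0)$. For $0<\varepsilon\le1$, consider the following conditions.
\begin{description}
\item[(Validity)] $X(T)$ is contained in the convex hull of $X(0)$.
\item[($\varepsilon$-Distance)] $\wid(X(T))\le\varepsilon D$.
\item[($\varepsilon$-Volume)] $V(X(T))\le\varepsilon D^{s+1}$.
\end{description}
We define $T_{\mathrm{dist}}(\varepsilon)$ as the least $T$ for which some algorithm satisfies (Validity) and ($\varepsilon$-Distance) in all executions in $\N_{n,k}$. We define $T_{\mathrm{vol}}(\varepsilon)$ in the same way with ($\varepsilon$-Volume). The subspace in ($\varepsilon$-Distance) may depend on the execution and on $\varepsilon$.

For $s=d-1$, the convex hull $P$ of $X$ satisfies $V(X)/d!\le\vol(P)\le2^dV(X)$, by Cramer's rule applied to a largest simplex. Hence $V$ has the same exponential rate of decay as the volume studied in~\cite{FN26}. It also controls the distance:

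\begin{lemma}\label{lem:width}
$\wid(X)^{s+1}\le V(X)$.
\end{lemma}
\begin{proof}
Pick $p_0\in X$. For $j=1,\dots,s+1$, pick $p_j\in X$ farthest from the affine hull of $p_0,\dots,p_{j-1}$. That hull has dimension at most $s$, so each of the $s+1$ distances is at least $\wid(X)$. Their product is $(s+1)!$ times the volume of the simplex $p_0,\dots,p_{s+1}$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

This section proves the following two theorems. We have not optimized the constants.

\begin{theorem}\label{thm:lower:vol}
$\displaystyle T_{\mathrm{vol}}(\varepsilon)\ge\frac{n-k}{48\,r^2}\left(\log\frac1\varepsilon-13(s+1)\right)$.
\end{theorem}

\begin{theorem}\label{thm:lower:dist}
With $\kappa=\min\{k,n-k\}$,
\[
T_{\mathrm{dist}}(\varepsilon)\ge\frac{\kappa\,(n-k)}{11520\,r^2}\left(\log\frac1\varepsilon-41\log m-\frac{12r}{k}\right)\enspace.
\]
\end{theorem}

Let $\Delta\subseteq\IR^m$ be the simplex spanned by the standard basis $e_1,\dots,e_m$. Its affine hull has dimension $s+1\le d$, so we may regard it as an affine subspace of $\IR^d$. All inputs in this section are vertices of $\Delta$, so $D\le\sqrt2$.

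Call an algorithm \emph{valid} if it satisfies (Validity) for such inputs. If the output of a process is unaffected by the inputs outside some set of processes, then it lies in the convex hull of the inputs of that set. Indeed, we can replace all other inputs by one from the set. An \emph{output matrix} of an execution is an $m\times m$ matrix whose rows are the outputs of $m$ processes. An algorithm can postpone its outputs, so we may always round $T$ up.

\subsection{Slow Contraction of Volume}

We first cover $\Delta$ by the output simplices of few executions. The argument uses the standard chromatic subdivision~\cite{HKR13}, which Hoest and Shavit~\cite{HS06} used to study the time complexity of approximate agreement in shared memory. One subdivision of a simplex with $N$ vertices has at least $N!$ facets, which is too many for our purpose. We therefore realize all its facets by only $2^{O(N)}$ communication graphs.

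Let $(I_1,\dots,I_p)$ be an ordered partition of $[N]$ and put $F_b=I_1\cup\dots\cup I_b$. Its \emph{predecessor map} $\sigma:[N]\to[N]$ sends $j\in I_b$ to the predecessor of $j$ in the cyclic order of $F_b$. In particular, $\sigma(j)=j$ if $F_b=\{j\}$.

\begin{lemma}\label{lem:maps}
Let $N\ge2$. Every predecessor map has exactly one cycle, where a fixed point counts as a cycle. There are at most $64^N$ predecessor maps.
\end{lemma}
\begin{proof}
The set $F_1$ is a cycle of $\sigma$. Starting in $I_b$ with $b>1$, the iterates of $\sigma$ move backward around $F_b$ until they enter $F_{b-1}$. So every orbit reaches $F_1$.

Place $1,\dots,N$ on a circle and draw the chords $\{j,\sigma(j)\}$. Let $i\in I_a$ and $j\in I_b$ with $a\le b$. The chord of $j$ is a side of the convex hull of $F_b$, and the chord of $i$ lies in this hull. Hence no two chords cross. For $N\ge3$, the chords are thus contained in one of at most $4^N$ triangulations of the $N$-gon. The map is determined by choosing, for each of the $2N-3$ edges of the triangulation, which of its two directions are used. This gives at most $4^N4^{2N}$ maps. The case $N=2$ is immediate.
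\end{proof}

We recall the facts that we need about the standard chromatic subdivision~\cite{Koz12,HKR13}. Consider a triangulation in which every facet has one vertex of each color in $[N]$. Its subdivision has a vertex $(j,\tau)$ of color $j$ for each simplex $\tau$ and each color $j$ of $\tau$. This vertex lies in the relative interior of $\tau$. There is one new facet for each old facet and each ordered partition $(I_1,\dots,I_p)$. It consists of the vertices $(j,\tau_b)$ with $j\in I_b$, where $\tau_b$ is the face of the old facet with colors $F_b$. The result is again a triangulation of the same space. We also use a standard consequence of Sperner's lemma: a continuous map from a simplex to itself that maps every face into itself is surjective.

\begin{lemma}\label{lem:cover}
Every valid $T$-round algorithm in $\N_{n,k}$ has an execution with an output matrix $M$ such that
\[
\log\frac1{|\det M|}\le12r+\frac{48\,r^2\,T}{n-k}\enspace.
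\]
All entries of $M^{-1}$ are at most $1/|\det M|$ in absolute value.
\end{lemma}
\begin{proof}
Set $N=r+1\le2r$ and $\ell=\lfloor(n-k+1)/N\rfloor$. Then $\ell\ge1$ and $\ell\ge(n-k)/(4r)$. Form $N$ disjoint lines of length $\ell$, and give input $e_j$ to all processes of line $j$. Isolate $k-1$ further processes with inputs $e_{N+1},\dots,e_m$. Any remaining processes have input $e_1$, hear the tail of line~1, and are heard by nobody.

We consider $R=\lceil T/\ell\rceil$ blocks, and use one predecessor map $\sigma$ in each. Throughout the block, the head of line $j$ hears the tail of line $\sigma(j)$, or is deaf if $\sigma(j)=j$. These graphs are $k$-rooted by Lemma~\ref{lem:maps}. By (Delay), the state of line $j$ after the block is determined by $\sigma(j)$ and the states of lines $j$ and $\sigma(j)$ before the block.

Let $\Delta'$ be the simplex spanned by $e_1,\dots,e_N$. We label each vertex of color $j$ in its iterated subdivisions by a state of line $j$. The vertex $e_j$ gets the initial state. To label $(j,\tau)$, let $j'$ be the cyclic predecessor of $j$ among the colors of $\tau$. The label is the state of line $j$ after a block with $\sigma(j)=j'$, started from the labels of the vertices of $\tau$ with colors $j$ and $j'$. Two properties follow by induction on the number of subdivisions.
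\begin{itemize}
\item The labels of a facet are the states of the lines in one of the executions described above.
\item The label of a vertex in the face spanned by $\{e_j\mid j\in F\}$ is unaffected by the inputs outside the lines $j\in F$.
\end{itemize}

Map each vertex of the $R$-fold subdivision to the output of the tail in its label, and extend the map affinely to the facets. By the second property and validity, every face of $\Delta'$ is mapped into itself. So the images of the facets cover $\Delta'$. By the first property and Lemma~\ref{lem:maps}, there are at most $64^{NR}$ distinct images. One of them has at least a $64^{-NR}$ fraction of the volume of $\Delta'$.

In the corresponding execution, take the outputs of the $N$ tails and of the isolated processes. The latter output their inputs, so $|\det M|\ge64^{-NR}$. Now use $6NR\le12r\big(1+4rT/(n-k)\big)$. Finally, all rows of $M$ have norm at most $1$, so its cofactors are at most $1$ in absolute value by Hadamard's inequality.
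\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower:vol}]
In the execution from Lemma~\ref{lem:cover}, we have $V(X(T))\ge|\det M|\,V(\Delta)=|\det M|\sqrt m$. Thus ($\varepsilon$-Volume) implies $|\det M|\le\varepsilon\,2^{(s+1)/2}$. The claim follows from $r\le s+1$.
\end{proof}

\subsection{Slow Contraction in All Directions}

For $r=1$, Lemma~\ref{lem:cover} allows the width to halve every $O(n)$ rounds, because all of the volume could be lost in a single direction. The next lemma excludes this. It is the main step toward Theorem~\ref{thm:lower:dist}.

\begin{lemma}\label{lem:fat}
Let $r=1$, $k\ge3$, and $n\ge2k$. Every valid $T$-round algorithm in $\N_{n,k}$ has an execution with an invertible output matrix $M$ such that the largest absolute entry $\Lambda$ of $M^{-1}$ satisfies
\[
\log\Lambda\le24+3\log m+\frac{720\,T}{kn}\enspace.
\]
\end{lemma}

Here $m=k+1$. Set
\[
B=\lfloor m/4\rfloor\ge k/6\qquad\text{and}\qquad\ell=n-m-B\ge n/6\enspace.
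\]
We reserve $\ell$ processes for a line, which stays the same during the whole execution. A \emph{pass} consists of $B$ blocks of $\ell$ rounds. We round $T$ up to a whole number of passes.

The \emph{forecast} of a process at some point of an execution is the value that it will output if it is deaf in all remaining rounds. The forecast is determined by the state of the process and the current round, and it does not change while the process is deaf. It lies in $\Delta$, because the adversary may continue with the star centered at this process. Initially, forecasts equal inputs. At the end, they equal outputs.

A \emph{frame} is a set of $m$ processes outside the line, called \emph{anchors}, whose forecasts $y_a$ form a basis of $\IR^m$. Let $(f_a)$ be the dual basis, so that $\langle y_a,f_b\rangle$ is $1$ for $a=b$ and $0$ otherwise. A long dual vector indicates a direction in which the forecasts are thin. The \emph{thinness} of the frame is the least $\lambda$ such that
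\begin{equation}\label{eq:thinness}
\sum_a\lVert f_a\rVert^{1/4}\le\frac m2\,\lambda^{1/4}
\qquad\text{and}\qquad
\sum_a\lVert f_a\rVert\le m^3\lambda\enspace.
\end{equation}
The first condition forces half of the dual vectors to have norm at most $\lambda$. The second limits how long the others can be.

\begin{lemma}[One pass]\label{lem:pass}
Suppose that an execution prefix ends at the start of a pass with a frame of thinness $\lambda$. Then it can be extended in $\N_{n,k}$ by one pass so that it ends with a frame of thinness at most $2^{20}\lambda$.
\end{lemma}
\begin{proof}
In this proof we measure norms in units of $\lambda$, so that \eqref{eq:thinness} holds with $\lambda=1$. Put $\varphi_a=\max\{1,\lVert f_a\rVert\}$. Then
\begin{equation}\label{eq:phi}
\sum_a\varphi_a^{1/4}\le\frac{3m}2\qquad\text{and}\qquad\sum_a\varphi_a\le2m^3\enspace.
\end{equation}
Call an anchor \emph{light} if $\varphi_a=1$. By \eqref{eq:thinness}, there are at least $m/2\ge2B$ light anchors. Let $h_1,\dots,h_B$ be the processes that are neither anchors nor in the line.

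\medskip
\noindent\emph{Rules for the pass.}
A process \emph{listens} if it hears exactly the tail of the line. We only consider extensions that obey the following rules in each block $t\in[B]$.
\begin{enumerate}
\item The head of the line hears exactly one anchor $c_t$, the \emph{writer} of block $t$. This anchor is deaf in blocks $1,\dots,t$.
\item Each process outside the line either listens or is deaf throughout the block.
\item Process $h_t$ listens in blocks $1,\dots,t$.
\end{enumerate}
All processes that are not deaf are reachable from $c_t$. So the graph is $k$-rooted whenever at most $k$ processes are deaf.

By Rule~1, the states of the line up to the end of block $t$ depend only on $c_1,\dots,c_t$. They do not depend on who listens. By Rule~3 and (Delay), the state of $h_t$ at the end of block $t$ depends only on $c_1,\dots,c_{t-1}$. This state occurs in an execution in $\N_{n,k}$, for instance if $h_1,\dots,h_B$ and one anchor that never writes listen all the time. Write the forecast of this state as
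\[
\sum_aw_t(a)\,y_a\enspace.
\]
The coefficients $w_t(a)$ may be negative. They sum to $1$, since the coordinates of every forecast do.

\medskip
\noindent\emph{Choosing the writers.}
We go through $t=1,\dots,B$. At step $t$, the vector $w_t$ is already determined. Among the light anchors not yet used, choose an anchor $b_t$ that maximizes $|w_t(\cdot)|$ and any other anchor $c_t$. Mark both as used. Thus the writers are distinct and light, no $b_t$ is a writer, and
\begin{equation}\label{eq:future}
|w_t(c_u)|\le|w_t(b_t)|\qquad\text{for all }u\ge t\enspace.
\end{equation}

With all writers fixed, we define \emph{scores} for each block $t$. An earlier writer $c_u$, $u<t$, has score $|w_t(c_u)|\,(t-u)^3$. An anchor $a$ that never writes has score $|w_t(a)|\,m^3/\varphi_a$. The writers $c_u$ with $u\ge t$ have no score. Let $S_t$ be the largest score. Using \eqref{eq:future} for the anchors without a score, we get
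\begin{equation}\label{eq:decay}
|w_t(a)|\le
\begin{cases}
S_t/(t-u)^3&\text{if }a=c_u\text{ with }u<t\,,\\
S_t\,\varphi_a/m^3&\text{for all other anchors }a\,.
\end{cases}
\end{equation}
Summing over $a$ and using \eqref{eq:phi} and $\sum_{v\ge1}v^{-3}\le2$ gives
\begin{equation}\label{eq:score}
1\le\sum_a|w_t(a)|\le4S_t\enspace.
\end{equation}

\medskip
\noindent\emph{Choosing the listeners backward.}
For each block $t$, fix an anchor of score $S_t$. Define the \emph{parent} of $t$ to be $u$ if this anchor is $c_u$, and to be $0$ if it never writes. Following parents from $B$ down to $0$ yields
\[
0=t_0<t_1<\dots<t_J=B\enspace.
\]
Let $a_i$ be the anchor fixed for block $t_i$. Then $a_1$ never writes, and $a_i=c_{t_{i-1}}$ for $i\ge2$. In particular, the $a_i$ are distinct.

We now specify the pass. Anchor $a_i$ is deaf through block $t_{i-1}$ and listens afterwards. Process $h_{t_i}$ listens through block $t_i$ and is deaf afterwards. All other anchors are always deaf, and all other $h_t$ always listen. Rules 1--3 hold. In a block $t$ with $t_{i-1}<t\le t_i$, exactly $(m-i)+(i-1)=k$ processes are deaf. So all graphs are $k$-rooted.

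The new frame is obtained by replacing each $a_i$ with $h_{t_i}$. At the end of the pass, the retained anchors still have the forecasts $y_a$, and $h_{t_i}$ has the forecast $\sum_aw_{t_i}(a)y_a$. It remains to show that these vectors form a basis and to bound the dual basis.

\medskip
\noindent\emph{Weighted diagonal dominance.}
Put $g_1=m$, and $g_i=t_i-t_{i-1}$ for $i\ge2$. Then $\sum_{i\ge2}g_i\le m/4$. For $i\ne j$, put $q_{ij}=t_j-t_{i-1}$ if $2\le i<j$, and $q_{ij}=m$ otherwise. By the choice of $a_i$ and by \eqref{eq:decay},
\begin{equation}\label{eq:entries}
|w_{t_i}(a_i)|=\frac{S_{t_i}\varphi_{a_i}}{g_i^3}
\qquad\text{and}\qquad
|w_{t_j}(a_i)|\le\frac{S_{t_j}\varphi_{a_i}}{q_{ij}^3}\quad(i\ne j)\enspace.
\end{equation}
We claim that for every $j$,
\begin{equation}\label{eq:dominance}
\sum_{i\ne j}\frac{g_i}{q_{ij}^3}\le\frac7{12\,g_j^2}\enspace.
\end{equation}
For $j=1$, the sum is at most $1/(4m^2)$. Let $j\ge2$. A term with $2\le i<j$ is at most the integral of $x^{-3}$ over $[t_j-t_i,\,t_j-t_{i-1}]$. These intervals do not overlap and lie in $[g_j,\infty)$, so these terms total at most $1/(2g_j^2)$. The other terms total at most $(5m/4)/m^3\le5/(64g_j^2)$, because $g_j\le m/4$. Since $1/2+5/64<7/12$, this proves \eqref{eq:dominance}.

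Now let $\beta\ge0$, and let $z_1,\dots,z_J$ be any vectors with
\begin{equation}\label{eq:system}
\Big\lVert\sum_jw_{t_j}(a_i)\,z_j\Big\rVert\le\beta\,\varphi_{a_i}\qquad\text{for all }i\enspace.
\end{equation}
Set $Z_j=S_{t_j}\lVert z_j\rVert$. The triangle inequality and \eqref{eq:entries} give $Z_i/g_i^3\le\beta+\sum_{j\ne i}Z_j/q_{ij}^3$. Multiplying by $g_i$, summing over $i$, and applying \eqref{eq:dominance}, we obtain
\begin{equation}\label{eq:Z}
\sum_j\frac{Z_j}{g_j^2}\le\frac{5\beta m}4+\frac7{12}\sum_j\frac{Z_j}{g_j^2}\enspace,
\qquad\text{and hence}\qquad
\sum_j\frac{Z_j}{g_j^2}\le3\beta m\enspace.
\end{equation}
For $\beta=0$, together with \eqref{eq:score}, this shows that the matrix $\big(w_{t_j}(a_i)\big)_{i,j}$ is invertible. So the new forecasts form a basis.

\medskip
\noindent\emph{The new dual basis.}
From now on, let $z_j$ be the new dual vector of $h_{t_j}$, and let $f'_a$ be that of a retained anchor $a$. Expanding the old dual vectors in the new dual basis gives
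\[
f_{a_i}=\sum_jw_{t_j}(a_i)\,z_j\enspace,
\qquad
f_a=f'_a+\sum_jw_{t_j}(a)\,z_j\quad\text{for retained }a\enspace.
\]
Thus \eqref{eq:system} holds with $\beta=1$. From \eqref{eq:Z}, $g_j\le m$, and Hölder's inequality,
\begin{equation}\label{eq:Zsums}
\sum_jZ_j\le3m^3
\qquad\text{and}\qquad
\sum_jZ_j^{1/3}\le\Big(\sum_j\frac{Z_j}{g_j^2}\Big)^{1/3}\Big(\sum_jg_j\Big)^{2/3}\le2m\enspace.
\end{equation}
For a writer $a=c_u$, put $E_a=\sum_{j:\,t_j>u}Z_j/(t_j-u)^3$. For all other anchors, put $E_a=0$. By \eqref{eq:score}, \eqref{eq:decay}, and \eqref{eq:Zsums},
\begin{equation}\label{eq:newdual}
\lVert z_j\rVert\le4Z_j
\qquad\text{and}\qquad
\lVert f'_a\rVert\le\varphi_a+\frac{\varphi_a}{m^3}\sum_jZ_j+E_a\le4\varphi_a+E_a\enspace.
\end{equation}
Since $\sum_aE_a\le2\sum_jZ_j$, the norms of the new dual vectors sum to at most $12m^3+8m^3+6m^3=26m^3$.

To bound the fourth roots, let $\psi(x)=\min\{x,x^{1/4}\}$ for $x\ge0$. This function is increasing and concave with $\psi(0)=0$, hence subadditive. It satisfies $x^{1/4}\le1+\psi(x)$. For every $Z\ge0$,
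\[
\sum_{v\ge1}\psi\left(\frac Z{v^3}\right)\le\int_0^\infty\psi\left(\frac Z{x^3}\right)dx
=Z^{1/3}\left(\int_0^1x^{-3/4}\,dx+\int_1^\infty x^{-3}\,dx\right)=\frac92Z^{1/3}\enspace.
\]
There are $B\le m/4$ writers, so \eqref{eq:Zsums} gives $\sum_aE_a^{1/4}\le m/4+9m$. Likewise, $\sum_jZ_j^{1/4}\le\sum_j(1+Z_j^{1/3})\le m/4+2m$. By \eqref{eq:phi} and \eqref{eq:newdual}, the fourth roots of the norms of the new dual vectors sum to at most
\[
\sqrt2\cdot\frac{9m}4+\sqrt2\cdot\frac{3m}2+\frac{37m}4\le16m=\frac m2\,\big(2^{20}\big)^{1/4}\enspace.
\]
Both conditions in \eqref{eq:thinness} therefore hold for the new frame with $2^{20}$ in place of $\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fat}]
Give the inputs $e_1,\dots,e_m$ to $m$ processes outside the line, and give $e_1$ to all others. The former are a frame of thinness $16$. Apply Lemma~\ref{lem:pass} to each of the $\lceil T/(B\ell)\rceil\le1+36T/(kn)$ passes. The forecasts of the last frame are the rows of an output matrix $M$, and its dual vectors are the columns of $M^{-1}$. The second condition in \eqref{eq:thinness} gives $\Lambda\le16\,m^3\,2^{20(1+36T/(kn))}$.
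\end{proof}

To handle general slack, we run independent copies of these adversaries side by side.

\begin{proof}[Proof of Theorem~\ref{thm:lower:dist}]
Consider a $T$-round algorithm that satisfies (Validity) and ($\varepsilon$-Distance). Let $p=\min\{\kappa,r\}$. For $j\in[p]$, set
\[
k_j=\left\lfloor\frac{\kappa+j-1}p\right\rfloor,\qquad
r_j=\left\lfloor\frac{r+j-1}p\right\rfloor,\qquad
u_j=\left\lfloor\frac{n-k+j-1}p\right\rfloor\enspace.
\]
These positive integers sum to $\kappa$, $r$, and $n-k$, respectively, and each is within a factor of $2$ of the corresponding mean. We have $u_j\ge\max\{k_j,r_j\}$. If $p=r$, then $r_j=1$. Otherwise $p=\kappa=k$, since $r\le n-k$, and then $k_j=1$. In both cases,
\begin{equation}\label{eq:groups}
r_j\le1+\frac rk\qquad\text{and}\qquad\frac{r_j^2}{k_ju_j}\le\frac{16\,r^2}{\kappa\,(n-k)}\enspace.
\end{equation}

Partition the processes into $k-\kappa$ isolated processes and $p$ groups of sizes $n_j=k_j+u_j$. Partition the $m$ vertices of $\Delta$ so that each isolated process gets one as its input and group $j$ gets $k_j+r_j$ to use as inputs. We allow no edges between groups, and any $k_j$-rooted graph inside group $j$. The resulting graphs are $k$-rooted.

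Each group now runs a valid algorithm in $\N_{n_j,k_j}$, with slack $r_j$, on its own face of $\Delta$. If $k_j\le2$, apply Lemma~\ref{lem:cover} to it. Otherwise $r_j=1$ and $n_j\ge2k_j$, and we apply Lemma~\ref{lem:fat}. Running the resulting executions simultaneously yields a block diagonal output matrix $M$. The largest absolute entry $\Lambda$ of $M^{-1}$ satisfies
\begin{align*}
\log\Lambda&\le\max_j\left(12r_j+24+3\log m+\frac{720\,r_j^2\,T}{k_ju_j}\right)\\
&\le36+\frac{12r}k+3\log m+\frac{11520\,r^2\,T}{\kappa\,(n-k)}\enspace,
\end{align*}
where the second step uses \eqref{eq:groups}.

By ($\varepsilon$-Distance), all rows of $M$ are within $\sqrt2\,\varepsilon$ of an affine subspace of dimension at most~$s$. After an orthogonal projection, we may assume that this subspace lies in the affine hull of~$\Delta$. Its linear span in $\IR^m$ has dimension at most $s+1<m$. Hence $M$ differs from a singular matrix by a matrix of operator norm at most $\sqrt{2m}\,\varepsilon$. It follows that
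\[
1\le\sqrt{2m}\,\varepsilon\,\lVert M^{-1}\rVert_{\mathrm{op}}\le\sqrt2\,m^{3/2}\,\varepsilon\Lambda\enspace.
\]
Taking logarithms and using $\log m\ge1$ proves the theorem.
\end{proof}

\section{An Averaging Algorithm}\label{sec:algo}

Like the amortized algorithms of~\cite{CFN16}, our algorithm relays information for a \emph{phase} and then averages once. A phase has
\[
L=\left\lceil\frac{8(n-k)}r\right\rceil
\]
rounds, so $8\le L\le9(n-k)/r$. For large slack, this is much less than the time needed to obtain a $k$-broadcastable product graph, so we cannot use the reduction of~\cite{FN26}. Instead we follow in-neighborhoods backward in time, as El-Hayek, Henzinger, and Schmid~\cite{EHS23} do. They observed that in each round such a set either grows or contains a root.

Number the rounds of a phase $1,\dots,L$. For each process $i$, define
\[
C_i(L)=\{i\}\qquad\text{and}\qquad C_i(\tau-1)=\bigcup_{j\in C_i(\tau)}\In_j(\tau)\enspace.
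\]
Thus $C_i(\tau)$ is the set of processes whose state after round $\tau$ reaches $i$ by the end of the phase. Because of the self-loops, $C_i(\tau-1)\supseteq C_i(\tau)$. We call round $\tau$ \emph{closed for $i$} if equality holds. In that case no edge of $G_\tau$ enters $C_i(\tau)$, so this set contains a source component of $G_\tau$. Let $\rho_i(\tau)$ be the smallest process in any source component contained in $C_i(\tau)$. If round $\tau$ is not closed for $i$, let $\rho_i(\tau)=i$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE let $x_j$ denote the value of process $j$ at the start of the phase
\FOR{$\tau=1,\dots,L$}
\STATE send all values $x_j$ and all in-neighborhoods of this phase known so far
\STATE record the received information and $\In_i(\tau)$
\ENDFOR
\STATE $\displaystyle x_i\gets\frac23\cdot\frac1{|C_i(0)|}\sum_{j\in C_i(0)}x_j+\frac13\cdot\frac1L\sum_{\tau=1}^Lx_{\rho_i(\tau)}$
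\end{algorithmic}
\caption{One phase at process $i$}
\label{alg:main}
\end{algorithm}

At the end of the phase, process $i$ knows $\In_j(\tau)$ for all $j\in C_i(\tau)$, and it knows $x_j$ for all $j\in C_i(0)$. It can therefore perform the update in Algorithm~\ref{alg:main}. The first term is the equal neighbor rule in the product graph of the phase. The second term averages over the roots that the process has been able to identify. The weights depend neither on the values nor on $d$. Between updates, a process keeps its output.

\section{Analysis}\label{sec:analysis}

\begin{theorem}\label{thm:upper}
In every execution of Algorithm~\ref{alg:main} in $\N_{n,k}$, the convex hulls of the outputs are non-increasing. After $R$ phases,
\[
V(X(RL))\le2\cdot2^{-rR/8}\,D^{s+1}\enspace.
\]
\end{theorem}

The proof has two steps. We first write the update as the expectation of a random rule in which each process copies one value, and we show that any $m$ processes often copy from the same places. We then turn these collisions into a contraction of volume. Randomness is used only in the analysis.

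\subsection{Collisions}

\begin{lemma}\label{lem:collisions}
For every phase there is a random map $\pi:[n]\to[n]$ such that the new values are $x'_i=\IE\,x_{\pi(i)}$ and $\IE\,|\pi(A)|\le m-r/4$ for every set $A$ of $m$ processes.
\end{lemma}
\begin{proof}
We mix two maps. The first is min-wise hashing~\cite{Bro97}: give the processes independent uniform labels in $[0,1]$, and let $\pi_1(i)$ be the member of $C_i(0)$ with the smallest label. For the second, pick one round $\tau\in[L]$ uniformly, and let $\pi_2(i)=\rho_i(\tau)$ for all $i$. Let $\pi=\pi_1$ with probability $2/3$ and $\pi=\pi_2$ otherwise. Then $x'_i=\IE\,x_{\pi(i)}$.

Let $o_i$ be the number of rounds that are not closed for $i$, and put $\gamma=\sum_{i\in A}o_i/L$. If $\tau$ is closed for $i$, then $\rho_i(\tau)$ is the minimum of one of the at most $k$ source components of $G_\tau$. Therefore
\begin{equation}\label{eq:roots}
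\IE\,|\pi_2(A)|\le k+\gamma=m-r+\gamma\enspace.
\end{equation}

Let $H$ be the set of processes whose label is below $\theta=1/(L+1)$. If $C_i(0)$ meets $H$, then $\pi_1(i)\in H$. Since $|C_i(0)|\ge1+o_i$, we get
\[
\IE\,|\pi_1(A)|\le\theta n+\sum_{i\in A}(1-\theta)^{1+o_i}\enspace.
\]
The function $o\mapsto(1-\theta)^{1+o}$ is convex. Between $o=0$ and $o=L$, it drops by at least $8/9-1/e>1/2$. Hence $(1-\theta)^{1+o_i}\le1-\theta-o_i/(2L)$, and
\begin{equation}\label{eq:hash}
\IE\,|\pi_1(A)|\le m+\theta(n-m)-\frac\gamma2\le m+\frac r8-\frac\gamma2\enspace.
\end{equation}
Adding one third of \eqref{eq:roots} to two thirds of \eqref{eq:hash} cancels $\gamma$ and gives $m-r/4$.
\end{proof}

\subsection{From Collisions to Contraction}

For values $x=(x_1,\dots,x_n)$, define
\[
\Phi(x)=\max_{\mu,Q}\ \det\sum_{i\in[n]}\mu_i\,v_iv_i^\top\enspace,
\qquad\text{where }v_i=\begin{pmatrix}1\\Qx_i\end{pmatrix}\in\IR^m\enspace.
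\]
Here $\mu$ ranges over the probability distributions on $[n]$, and $Q$ ranges over the $(s+1)\times d$ matrices with orthonormal rows. This is the determinant criterion of optimal design~\cite{KW60}, maximized over projections. The determinant equals that of the covariance matrix of $Qx_i$ when $i$ has distribution $\mu$.

\begin{lemma}\label{lem:potential}
If $X=\{x_1,\dots,x_n\}$ has diameter $D$, then
\[
\frac{V(X)^2}{m^m}\le\Phi(x)\le\left(\frac{D^2}{2(m-1)}\right)^{m-1}\enspace.
\]
\end{lemma}
\begin{proof}
For the first inequality, let $\mu$ be uniform on the vertices of a largest simplex, and let $Q$ be an isometry on its direction space. For the second, the trace of the covariance matrix is half the expected squared distance between two independent samples, and thus at most $D^2/2$. Apply the inequality of arithmetic and geometric means to its $m-1$ eigenvalues.
\end{proof}

\begin{lemma}\label{lem:contraction}
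Let $\pi:[n]\to[n]$ be a random map with $\IE\,|\pi(A)|\le m-\eta$ for all sets $A$ of size $m$, and let $x'_i=\IE\,x_{\pi(i)}$. Then $\Phi(x')\le2^{-\eta}\,\Phi(x)$.
\end{lemma}
\begin{proof}
Assume $\Phi(x')>0$ and let $\mu,Q$ attain it. Form the vectors $v_i$ and $v'_i$ from $x_i$ and $x'_i$ with this $Q$. Then $v'_i=\IE\,v_{\pi(i)}$. Applying one invertible linear map to all these vectors preserves ratios of determinants, so we may assume $\sum_i\mu_iv'_i{v'_i}^\top=I$.

\medskip
\noindent\emph{Variance within fibers.}
For $F\subseteq[n]$, let $\bar v_F$ be the $\mu$-weighted mean of the $v'_i$ with $i\in F$, or $0$ if $\mu(F)=0$. Put
\[
K_F=\sum_{i\in F}\mu_iv'_i{v'_i}^\top\enspace,\qquad
W_F=\sum_{i\in F}\mu_i(v'_i-\bar v_F)(v'_i-\bar v_F)^\top=K_F-\mu(F)\,\bar v_F\bar v_F^\top\enspace.
\]
Let $W=\IE\sum_FW_F$, where the sum is over the fibers of $\pi$. Since $0\preceq W_F\preceq K_F$ and the fibers partition $[n]$, we have $0\preceq W\preceq I$.

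Consider the distribution $\nu_j=\sum_i\mu_i\,\IP(\pi(i)=j)$. From $v'_i=\IE\,v_{\pi(i)}$, we get
\[
\sum_j\nu_jv_jv_j^\top=I+\IE\sum_i\mu_i(v'_i-v_{\pi(i)})(v'_i-v_{\pi(i)})^\top\succeq I+W\enspace.
\]
The last step holds because $v_{\pi(i)}$ is constant on each fiber, and the second moment about any point dominates that about the mean. Using $1+y\ge2^y$ for $y\in[0,1]$, we conclude
\[
\Phi(x)/\Phi(x')\ge\det(I+W)\ge2^{\tr W}\enspace.
\]

\medskip
\noindent\emph{Collisions force variance.}
It remains to show $\tr W\ge\eta$. Independently of $\pi$, choose a set $A$ of size $m$ with probability $\det K_A$. This is a determinantal measure~\cite{Lyo03}. By the Cauchy--Binet formula, the probabilities sum to $\det I=1$, and
\[
\IP(A\cap F=\emptyset)=\det(I-K_F)
\]
for every fixed $F$. The eigenvalues of $K_F$ lie in $[0,1]$. The largest is at least $\mu(F)\lVert\bar v_F\rVert^2$, because $W_F\succeq0$. Hence
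\[
\IP(A\cap F\ne\emptyset)\ge\mu(F)\lVert\bar v_F\rVert^2=\tr K_F-\tr W_F\enspace.
\]
The number of fibers that meet $A$ is $|\pi(A)|$. Summing over the fibers and averaging over $\pi$ thus gives $\IE\,|\pi(A)|\ge m-\tr W$. By assumption, the left side is at most $m-\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every update is a convex combination of current values, so the convex hulls are non-increasing. By Lemmas~\ref{lem:collisions} and~\ref{lem:contraction}, each phase multiplies $\Phi$ by at most $2^{-r/4}$. Lemma~\ref{lem:potential} then gives
\[
V(X(RL))^2\le\frac{m^m}{(2(m-1))^{m-1}}\,2^{-rR/4}\,D^{2(s+1)}\enspace.
\]
The fraction is at most $e\,m/2^{m-1}<4$.
\end{proof}

When run forever, the algorithm also solves asymptotic subspace consensus in the sense of~\cite{FN26}. Indeed, the volume of a simplex is convex in each vertex, so $V$ is unchanged by taking convex hulls. The intersection of the nested hulls therefore has $V=0$ and lies in an $s$-dimensional affine subspace. By compactness, the outputs converge onto this intersection.

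We can now combine the upper and lower bounds.

\begin{corollary}[Time to approach a subspace]\label{cor:dist}
For all $1\le k\le s+1<n$, $d>s$, and $0<\varepsilon\le1$,
\[
T_{\mathrm{dist}}(\varepsilon)\le\frac{81\,(s+1)(n-k)}{r^2}\log\frac2\varepsilon\enspace.
\]
If moreover $n\ge2k$, $s\le2k$, and $\varepsilon\le(s+2)^{-80}$, then
\[
T_{\mathrm{dist}}(\varepsilon)=\Theta\left(\frac{kn}{(s-k+2)^2}\log\frac1\varepsilon\right)
\]
with absolute constants. For $s=k-1$, this is $\Theta(kn\log(1/\varepsilon))$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:upper} and Lemma~\ref{lem:width}, it suffices to run $\lceil8(s+1)r^{-1}\log(2/\varepsilon)\rceil$ phases. As $r\le s+1$, this number is at most $9(s+1)r^{-1}\log(2/\varepsilon)$. Each phase has at most $9(n-k)/r$ rounds.

Under the additional assumptions, we have $\kappa=k$, $n-k\ge n/2$, and $r\le s+1\le3k$. The terms subtracted in Theorem~\ref{thm:lower:dist} then total at most $77\log m\le\frac{77}{80}\log(1/\varepsilon)$.
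\end{proof}

\begin{corollary}[Time to contract volume]\label{cor:vol}
For all $1\le k\le s+1<n$, $d>s$, and $0<\varepsilon\le2^{-26(s+1)}$,
\[
\frac{n-k}{96\,r^2}\log\frac1\varepsilon\le T_{\mathrm{vol}}(\varepsilon)\le\frac{81\,(n-k)}{r^2}\log\frac2\varepsilon\enspace.
\]
\end{corollary}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower:vol}. By Theorem~\ref{thm:upper}, it suffices to run $\lceil8r^{-1}\log(2/\varepsilon)\rceil$ phases. This is at most $9r^{-1}\log(2/\varepsilon)$, because $\log(2/\varepsilon)\ge r$.
\end{proof}

In the case $k=d=s+1<n$, for which~\cite{FN26} gives $O(n^{d+1})$ rounds per halving of the volume, the optimal asymptotic cost is thus $\Theta(n-d)$ rounds per halving.

\section{Conclusion}\label{sec:conclusion}

In rooted networks, one bit of agreement costs about as much as one broadcast. We showed that this correspondence fails with several roots. For $k\le n/2$, reaching the optimal dimension $k-1$ costs $\Theta(kn)$ rounds per bit for deterministic algorithms, while dissemination remains linear in $n$. The factor $k$ reflects that the adversary can keep an algorithm from concentrating its progress in one direction. The cost falls quadratically with the slack. This law is tight for distance when $k\le n/2$ and $s\le2k$, and for volume in all cases.

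Two gaps remain for distance. When $n-k$ is much smaller than $k$, Lemma~\ref{lem:pass} lacks the spare processes $h_t$, and at $s=k-1$ our bounds are $\Omega((n-k)^2)$ and $O(k(n-k))$ rounds per bit. When $s$ is much larger than $k$, the bounds differ by a factor of order $s/k$. We also do not know whether the same speed is attainable by anonymous processes that are not told $n$, $k$, or $s$, for instance by the midpoint-type algorithms suggested in~\cite{FN26}.

\end{document}
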